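\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}

\begin{document}
\title{An Elementary Proof of the Lower Bound for\\ Semi-Random Planted Subgraph Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subgraph planted in an Erd\H{o}s--R\'enyi graph can become undetectable once an adversary
may delete the edges around it. The main theorem of Elimelech and Huleihel gives two conditions
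on the maximum subgraph density under which no test succeeds against such an adversary. Their
proof uses a Kahn--Kalai-type threshold theorem for the first condition, and a lower bound from
an earlier paper for the second.

We prove both parts from first principles in about a page. In place of the threshold theorem, we
embed the subgraph in one pass over the vertices of the random graph and apply Markov's
inequality to the length of the pass. The shorter proof also gives more. The optimal risk tends
to one, and the first condition extends to all sub-logarithmic densities, as Elimelech and
Huleihel conjectured, under the same size restriction as in their theorem.
\end{abstract}

\section{Introduction}\label{sec:intro}

In planted subgraph detection, one observes a graph on $n$ vertices and must decide whether it is
pure noise or conceals a copy of a known graph $\Gamma$. When the noise is an Erd\H{o}s--R\'enyi
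graph of constant density, the answer depends on the number of edges of $\Gamma$, its maximum
degree, and its maximum subgraph density $\mu(\Gamma)$~\cite{EH25a}. Elimelech and
Huleihel~\cite{EH25b} asked what remains of this picture when an adversary may delete any edge
that was not planted. Their main result, \cite[Thm.~1]{EH25b}, rules out detection in two regimes.
Writing $k$ for the number of vertices of $\Gamma$, these are:
\begin{itemize}
\item $\mu(\Gamma)=o(\log k/\log\log k)$, with $k$ polynomially smaller than $n$;
\item $\alpha\log k\le\mu(\Gamma)\le c\log n$, for an explicit $c$ that depends on $\alpha>0$ and
on the edge probabilities.
\end{itemize}

In the first regime, they reduce the problem to showing that the noise already contains a copy of
$\Gamma$. They obtain this copy from the modified second Kahn--Kalai bound of Mossel, Niles-Weed,
Sun and Zadik~\cite{MNSZ22}, which rests on the spread lemma~\cite{ALWZ21,FKNP21}. This is the
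only deep ingredient of the proof, and it is also the source of the factor $\log\log k$. It is
natural to ask:

\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering\emph{Can the impossibility of robust detection be proved
without any threshold theorem?}}}
\end{center}

\paragraph{Main contributions.} We show that it can.
\begin{itemize}
\item \emph{An elementary proof.} Section~\ref{sec:LB} proves both parts of
\cite[Thm.~1]{EH25b}, with the original constant. Its only tools are the Markov and
Cauchy--Schwarz inequalities. The central step is that a greedy search finds a copy of $\Gamma$
after inspecting at most $kq^{-2\mu(\Gamma)}$ vertices on average, where $q$ is the edge
probability of the noise.
\item \emph{A stronger conclusion.} With no extra work, the proof shows that no test is
asymptotically better than a coin flip, and it removes the factor $\log\log k$. For $k$
polynomially smaller than $n$, this confirms the conjecture in \cite[Sec.~3.1]{EH25b}.
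\end{itemize}
We also recall the short proof of the complementary upper bound, so that the whole statistical
dichotomy can be checked here. The semidefinite programming test of \cite{EH25b} is a separate
result, which we do not revisit.

\paragraph{Related work.} The adversary considered here was introduced for cliques by Feige and
Krauthgamer~\cite{FK00}. The reduction from detection to containment
(Proposition~\ref{prop:reduction}), including its symmetry argument, is due to Elimelech and
Huleihel~\cite[Prop.~1]{EH25b}; we prove it again in condensed form.

Embedding a graph greedily along a degeneracy ordering is folklore. The closest statement we know
to our containment bound (Proposition~\ref{prop:contain}) is a lemma of
Yang~\cite[Lemma~5.2]{Yan26}, proved for a different purpose. It uses a Chernoff bound and a union
bound to control the common neighborhoods of all small vertex sets, and it too could replace the
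threshold theorem in \cite{EH25b}. To our knowledge, this use of greedy embedding has not been
pointed out. We avoid both the concentration estimate and the union bound by inspecting each
vertex only once. That device goes back to the analysis of greedy independent sets by Grimmett and
McDiarmid~\cite{GM75}, and a similar one is used for star forests in \cite[Claim~6.6]{AHPT26}. A
proof of the second Kahn--Kalai conjecture itself was recently announced~\cite{Ope26}, but
inserting that bound into the original argument would not remove the factor
$\log\log k$~\cite[Remark~2]{EH25b}.

The second regime is quoted in \cite{EH25b} from \cite{EH25a}. We prove it directly
(Proposition~\ref{prop:moment}) by the standard second moment method~\cite{ABDL10,ACV14}, which was
applied to general planted subgraphs in \cite{JM15,EH25a}. Bounding the common edges of two copies
in terms of their common vertices is also classical~\cite[Ch.~3]{JLR00}. We claim no new idea for
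this part.

\paragraph{Notation.} Logarithms are natural, and $[n]=\{1,\dots,n\}$. A graph $\s{G}$ has vertex
set $v(\s{G})$ and edge set $e(\s{G})$. A \emph{copy} of $\Gamma$ is a subgraph isomorphic to
$\Gamma$, not necessarily induced, and $\calS_\Gamma$ is the set of copies of $\Gamma$ in the
complete graph on $[n]$. As in \cite{EH25b}, $k\ll n$ means that $k\le n^{\beta}$ for some constant
$\beta<1$ and all large $n$. For Bernoulli distributions we write
$\chi^2(p\|q)=\frac{(p-q)^2}{q(1-q)}$ and
$d_{\s{KL}}(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with $0\log0=0$.

\medskip
Section~\ref{sec:model} defines the model, and Section~\ref{sec:main} states the results. The
lower bound is proved in Section~\ref{sec:LB} and the upper bound in Section~\ref{sec:UB}.
Section~\ref{sec:out} lists some remaining questions.

\section{Problem Setup and Preliminaries}\label{sec:model}

We work in the model of \cite{EH25b}. Fix $0<q<p\le1$, and let $\Gamma=\Gamma_n$ be a nonempty
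graph with at most $n$ vertices, none of them isolated. The observed graph $\s{G}_{\s{adv}}$ on
$[n]$ arises in one of two ways.
\begin{itemize}
\item Under $\calH_0$, a graph $\s{G}\sim\calG(n,q)$ is drawn, so each pair is an edge
independently with probability $q$. An adversary sees $\s{G}$ and deletes any edges it likes.
\item Under $\calH_1$, a uniform copy $\Gamma^\star\in\calS_\Gamma$ is drawn. Each pair is then an
edge of $\s{G}$ independently, with probability $p$ if it lies in $e(\Gamma^\star)$ and $q$
otherwise. An adversary sees $(\s{G},\Gamma^\star)$ and deletes any edges it likes outside
$e(\Gamma^\star)$.
\end{itemize}
Adversaries may be randomized. A test $\psi$ maps graphs on $[n]$ to $\{0,1\}$. Its risk and the
optimal risk are
\begin{equation}
\s{R}(\psi)\triangleq\sup\Big\{\pr_{\calH_0}[\psi(\s{G}_{\s{adv}})=1]
+\pr_{\calH_1}[\psi(\s{G}_{\s{adv}})=0]\Big\},
\qquad \s{R}^\star\triangleq\min_\psi\s{R}(\psi),
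\end{equation}
where the supremum runs over the adversaries for the two hypotheses. A constant test has risk one,
so $\s{R}^\star\le1$. \emph{Strong detection} is possible when $\s{R}^\star\to0$.

\begin{definition}[Maximum subgraph density]\label{def:mu}
The quantity $\mu(\Gamma)$ is the maximum of $|e(\s{H})|/|v(\s{H})|$ over all nonempty subgraphs
$\s{H}$ of $\Gamma$.
\end{definition}

Thus every set $U$ of vertices of $\Gamma$ spans at most $\mu(\Gamma)|U|$ edges. This is the only
structural fact that the lower bound uses. We abbreviate
\begin{equation}
k\triangleq|v(\Gamma)|,\qquad \mu\triangleq\mu(\Gamma),\qquad
\lambda\triangleq1+\chi^2(p\|q)=\frac{p^2}{q}+\frac{(1-p)^2}{1-q}.
\end{equation}

\section{Main Results}\label{sec:main}

\paragraph{Lower bounds.} Each of the two regimes follows from one explicit inequality.

\begin{theorem}\label{thm:LB}
For every $n$ and every $\Gamma$,
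\begin{align}
\s{R}^\star&\ge1-\frac{kq^{-2\mu}}{n},\label{eq:sparse}\\
\s{R}^\star&\ge1-\frac12\sqrt{\exp\left(\frac{k^2\lambda^\mu}{n}\right)-1}.\label{eq:dense}
\end{align}
Consequently, $\s{R}^\star\to1$, and so strong detection is impossible, in each of the following
cases:
\begin{enumerate}
\item $\mu=o(\log n)$ and $k\ll n$.
\item For some constants $\alpha,\varepsilon>0$,
\begin{equation}\label{eq:cond}
\alpha\log k\le\mu\le\frac{(1-\varepsilon)\alpha}{2+\alpha\log(1+\chi^2(p\|q))}\cdot\log n.
\end{equation}
\end{enumerate}
\end{theorem}

This contains \cite[Thm.~1]{EH25b}. That theorem has the same second case, assumes the stronger
condition $\mu=o(\log k/\log\log k)$ in the first, and concludes that $\liminf\s{R}^\star>0$. Our
first case includes every $\Gamma$ with $k\ll n$ and $\mu=o(\log k)$, and hence the range of
densities left open there. The next two examples explain the role of the assumption $k\ll n$.

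\begin{example}[Forests]
A forest has $\mu<1$, so \eqref{eq:sparse} gives $\s{R}^\star\ge1-k/(q^2n)$. Hence no forest on
$o(n)$ vertices can be detected.
\end{example}

\begin{example}[Complete bipartite graphs]
For general sub-logarithmic densities, the assumption $k\ll n$ is necessary. Let $k=n^{1-o(1)}$.
Since $\log(n/k)=o(\log n)$, we can choose an integer $d=o(\log n)$ with $(p/q)^d\ge8n/k$. The graph
$\Gamma=K_{d,k-d}$ has $\mu\le d=o(\log k)$. Put $M=nq^d=n^{1-o(1)}$, and declare $\calH_1$ if some
$d$ vertices have at least $2M$ common neighbors. Under $\calH_0$, deletions only shrink
neighborhoods, so by the Chernoff and union bounds the test errs with probability at most
$n^de^{-M/3}\to0$. Under $\calH_1$, the protected edges alone give the small side of $\Gamma^\star$
a $\s{Binomial}(k-d,p^d)$ number of common neighbors. For large $n$ its mean is at least $4M$, so by
Chebyshev's inequality the error probability again tends to zero. Thus $\s{R}^\star\to0$.
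\end{example}

\paragraph{Upper bounds.} Let $\Gamma_{\max}$ be a subgraph of $\Gamma$ that attains the maximum in
Definition~\ref{def:mu}. For $\kappa\in(q,p)$, the \emph{scan test} $\psi_\kappa$ of \cite{EH25a}
declares $\calH_1$ if some member of $\calS_{\Gamma_{\max}}$ has at least a fraction $\kappa$ of
its edges in the observed graph.

\begin{theorem}[{cf.\ \cite[Thm.~3]{EH25b}}]\label{thm:UB}
If $\liminf_{n\to\infty}\mu\, d_{\s{KL}}(p\|q)/\log n>1$, then $\s{R}(\psi_\kappa)\to0$ for every
fixed $\kappa<p$ sufficiently close to $p$.
\end{theorem}

Together, the two theorems place the transition at $\mu=\Theta(\log n)$ whenever $k\ll n$. More
precisely, let $k\le n^\beta$ with $\beta<1$, and fix $\varepsilon>0$.
\begin{enumerate}
\item If $\mu\le(1-\varepsilon)\frac{1-\beta}{2\log(1/q)}\log n$, then \eqref{eq:sparse} gives
$\s{R}^\star\ge1-n^{-\varepsilon(1-\beta)}\to1$.
\item If $\mu\ge\frac{1+\varepsilon}{d_{\s{KL}}(p\|q)}\log n$, then $\s{R}^\star\to0$.
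\end{enumerate}

\section{Proof of Lower Bound}\label{sec:LB}

Let $\calE$ be the event that $\s{G}\sim\calG(n,q)$ contains a copy of $\Gamma$. We first show that
on this event the adversary can imitate the alternative exactly.

\begin{prop}\label{prop:reduction}
$\s{R}^\star\ge\pr[\calE]$.
\end{prop}

\begin{proof}
Let $\nu$ be the law of the graph on $[n]$ obtained from a uniform copy of $\Gamma$ by keeping each
edge independently with probability $p$. Under $\calH_1$, let the adversary delete every edge
outside $\Gamma^\star$. The result has law $\nu$.

Under $\calH_0$, if $\calE$ occurs, let the adversary pick one of the copies of $\Gamma$ in $\s{G}$
uniformly, keep each of its edges independently with probability $p$, and delete everything else.
Otherwise it does nothing. Any two members of $\calS_\Gamma$ differ by a relabeling of $[n]$, and
relabeling preserves both $\calG(n,q)$ and the picking rule. So all members are equally likely to
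be picked, and given $\calE$ the result again has law $\nu$. Hence every test satisfies
\[
\s{R}(\psi)\ge\pr[\calE]\,\nu(\psi=1)+\nu(\psi=0)\ge\pr[\calE].\qedhere
\]
\end{proof}

The theorem now reduces to two estimates.

\begin{prop}\label{prop:contain}
$\pr[\calE]\ge1-kq^{-2\mu}/n$.
\end{prop}

\begin{prop}\label{prop:moment}
Let $\s{L}$ be the likelihood ratio of $\calH_1$ to $\calH_0$ when no edge is deleted. Then
$\E_0[\s{L}^2]\le\exp(k^2\lambda^\mu/n)$, where $\E_0$ is expectation under $\calG(n,q)$.
\end{prop}

We derive the theorem first, and then prove the estimates.

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Propositions~\ref{prop:reduction} and~\ref{prop:contain} give \eqref{eq:sparse}. For
\eqref{eq:dense}, let both adversaries do nothing. Since $\E_0[\s{L}]=1$ and
$|\psi-\frac12|=\frac12$, the Cauchy--Schwarz inequality gives
\[
\s{R}(\psi)\ge\E_0[\psi+(1-\psi)\s{L}]=1-\E_0\big[(\psi-\tfrac12)(\s{L}-1)\big]
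\ge1-\tfrac12\sqrt{\E_0[\s{L}^2]-1},
\]
and Proposition~\ref{prop:moment} applies.

In the first case, $q^{-2\mu}=n^{o(1)}$ and $k\ll n$, so the bound \eqref{eq:sparse} tends to one.
In the second case, \eqref{eq:cond} gives
$\log(k^2\lambda^\mu)\le(2/\alpha+\log\lambda)\mu\le(1-\varepsilon)\log n$, so the bound
\eqref{eq:dense} tends to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contain}]
Every subgraph of $\Gamma$ has average degree at most $2\mu$. Repeatedly remove a vertex of minimum
degree, and list the vertices as $u_1,\dots,u_k$ in reverse order of removal. Then each $u_i$ has
$d_i\le2\mu$ neighbors among $u_1,\dots,u_{i-1}$.

Extend $\s{G}$ to all positive integers, each new pair being an edge independently with probability
$q$. Set $t_0=0$, and for $i=1,\dots,k$ let
\[
t_i\triangleq\min\big\{t>t_{i-1}:\ t\text{ is adjacent to }t_j
\text{ for all }j<i\text{ with }\{u_j,u_i\}\in e(\Gamma)\big\}.
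\]
If $t_k\le n$, then $u_i\mapsto t_i$ embeds $\Gamma$ in the original graph, so $\calE$ occurs.

Condition on the values of $t_1,\dots,t_{i-1}$. This event depends only on pairs inside
$[t_{i-1}]$. Each candidate $t>t_{i-1}$ is tested on $d_i$ pairs whose larger endpoint is $t$, so
the candidates succeed independently, each with probability $q^{d_i}$. Thus $t_i-t_{i-1}$ is
geometric with mean $q^{-d_i}$, and Markov's inequality gives
\[
1-\pr[\calE]\le\pr[t_k>n]\le\frac{\E[t_k]}{n}=\frac1n\sum_{i=1}^kq^{-d_i}
\le\frac{kq^{-2\mu}}{n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
For a pair $f$, let $\ell_f=p/q$ if $f\in e(\s{G})$, and $\ell_f=(1-p)/(1-q)$ otherwise. Under
$\calG(n,q)$ these variables are independent, with mean $1$ and second moment $\lambda\ge1$. Let
$\Gamma',\Gamma''\in\calS_\Gamma$ be independent and uniform, and put
$U=v(\Gamma')\cap v(\Gamma'')$. Since $\s{L}=\E_{\Gamma'}\prod_{f\in e(\Gamma')}\ell_f$, and all
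common edges of the two copies lie inside $U$,
\[
\E_0[\s{L}^2]=\E\big[\lambda^{|e(\Gamma')\cap e(\Gamma'')|}\big]\le\E\big[\lambda^{\mu|U|}\big].
\]
Now fix $\Gamma'$. The set $v(\Gamma'')$ is a uniform $k$-subset of $[n]$, so for every
$S\subseteq v(\Gamma')$,
\[
\pr[U=S]\le\pr[S\subseteq v(\Gamma'')]=\prod_{i=0}^{|S|-1}\frac{k-i}{n-i}
\le\Big(\frac kn\Big)^{|S|}.
\]
Summing over $S$ gives
\[
\E\big[\lambda^{\mu|U|}\big]\le\sum_{S\subseteq v(\Gamma')}\Big(\frac{k\lambda^\mu}{n}\Big)^{|S|}
=\Big(1+\frac{k\lambda^\mu}{n}\Big)^k\le\exp\Big(\frac{k^2\lambda^\mu}{n}\Big).\qedhere
\]
\end{proof}

\begin{remark}
The adversary of \cite{EH25b} has to solve a subgraph search problem that is hard in general. For
\eqref{eq:sparse}, an efficient adversary is enough. It orders $[n]$ uniformly at random and picks
the copy found by the pass in the proof of Proposition~\ref{prop:contain}. This rule is also
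preserved by relabeling, so the proof of Proposition~\ref{prop:reduction} applies with $\calE$
replaced by the event that the pass succeeds.
\end{remark}

\section{Proof of Upper Bound}\label{sec:UB}

The argument is the union bound of \cite{EH25a}, combined with the monotonicity observation of
\cite{EH25b}.

\begin{proof}[Proof of Theorem~\ref{thm:UB}]
By continuity, if $\kappa<p$ is close enough to $p$, there is $\delta>0$ such that
$\mu\,d_{\s{KL}}(\kappa\|q)\ge(1+\delta)\log n$ for all large $n$. Let $\Gamma_{\max}$ have $r$
vertices and $m=\mu r$ edges. Note that $m\to\infty$.

Under $\calH_0$, each of the at most $n^r$ members of $\calS_{\Gamma_{\max}}$ has a
$\s{Binomial}(m,q)$ number of its edges in $\s{G}$, and deletions can only lower this number. By
the Chernoff and union bounds, the test errs with probability at most
$n^r\exp(-m\,d_{\s{KL}}(\kappa\|q))\le n^{-\delta r}\to0$.

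Under $\calH_1$, a fixed copy of $\Gamma_{\max}$ inside $\Gamma^\star$ has a $\s{Binomial}(m,p)$
number of its edges in $\s{G}$, and the adversary cannot delete them. By Chebyshev's inequality,
the test errs with probability at most $p(1-p)/((p-\kappa)^2m)\to0$. Neither bound depends on the
adversary.
\end{proof}

\section{Conclusion and Outlook}\label{sec:out}

The lower bound for semi-random detection needs only one property of the planted graph: a set of
$s$ vertices spans at most $\mu s$ edges. This property limits the waiting times of a greedy
embedding, and it limits the overlap of two random copies. We have not addressed the following
questions.
\begin{enumerate}
\item \emph{The constant at the transition.} For $\mu=\Theta(\log n)$ and $k\ll n$, the bounds
above differ in general by a constant factor. Which parameters of $\Gamma$ determine the exact
threshold?
\item \emph{Vanishing edge probabilities.} Inequalities \eqref{eq:sparse} and \eqref{eq:dense}
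remain valid when $p$ and $q$ depend on $n$. For which graphs are they close to optimal when $q$
decays polynomially?
\item \emph{Recovery.} Expectation thresholds also enter the lower bounds for recovering a planted
subgraph in \cite{Hul26}. Can a waiting-time argument replace them there?
\end{enumerate}

\end{document}
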